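# Scale-time Equivalence at All Training Times for Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a small model trained for a long time stand in for a large model trained briefly? Boopathy and Fiete showed that it can in a random subspace model. When $p$ trainable parameters control an $r$-dimensional function, the function learned at time $t$ depends only on $pt$, up to an error. Their error bound grows exponentially in $pt$ and is vacuous once $pt$ exceeds order $\log p$. We show that for convex losses the dependence on time can be removed. Relative to the distance travelled in training, the error is at most of order $\sqrt{r\log(pt)/p}$, and it is at most of order $(r^5\log^2 r/p)^{1/4}$ at *all* times. Neither strong convexity nor the existence of a minimizer is needed. We then construct convex losses showing that the first rate is optimal over a long range of times, that the exponent $1/4$ is optimal among bounds polynomial in $r$, and that equivalence at all times fails for $p$ up to $r^2/\log r$. For nonconvex losses, we sharpen the original bound under its own hypotheses and show that its exponential growth is unavoidable.

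## 1 Introduction

Scale-time equivalence, proposed by Boopathy & Fiete (2024), says that multiplying the size of a model by some factor has the same effect as multiplying its training time by that factor. It is used to predict the performance of large models from long runs of small ones, and to transfer explanations of double descent from time to scale.

Both uses concern long training, which the existing theorem does not reach. Its error bound has the form $e^{cpt}/\sqrt p$, so doubling the training progress that it covers requires squaring the model size. Is this a property of the model or of the proof? If it is a property of the proof, how large must a model be for the equivalence to last throughout training?

The answer depends on convexity. Negative curvature does amplify errors exponentially. A convex loss does not amplify them, but they can still accumulate along the training trajectory. We bound this accumulation from above and below. Our contributions are:

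- For every smooth convex loss, we replace the exponential in $pt$ by $\sqrt{\log(pt)}$. We also prove a bound independent of time, so that a model of size polynomial in $r$ obeys the equivalence forever (Theorem 1).
- We show that the factor $\sqrt{\log(pt)}$ is necessary, and that the best all-time rate with polynomial dependence on $r$ is $p^{-1/4}$ rather than $p^{-1/2}$ (Theorem 2a).
- We show that $p\gg r$ does not suffice at all times. The equivalence can fail whenever $p\le r^2/\log r$ (Theorem 2b).
- Without convexity, we improve the original bound's dependence on dimension and failure probability, and give a matching example (Theorem 3).

## 2 Related work

### 2.1 Finite models and their large-scale limits

The closest result is Theorem 1 of Boopathy & Fiete (2024), recalled in Section 3.1. Their model is a Gaussian random feature model with a general loss. Finer analyses of such models concern the risk under particular losses, such as the squared loss (Carratino et al., 2018; Bordelon et al., 2024) or softmax regression (Chen et al., 2026).

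All-time comparisons are known for two-layer networks under the squared loss. E et al. (2019) use a lower bound on the spectrum of a Gram matrix. Glasgow & Bruna (2026) obtain polynomial width bounds when the limiting loss decays fast enough. Wang & Yang (2027) show that slower decay can force exponential width. These are different models from ours. Our bounds assume no spectral gap, decay rate or particular form of the convex loss.

### 2.2 Gradient flows of convex functions

We use the classical monotonicity and energy estimates for convex gradient flows (Brézis, 1973). These flows are *self-contracted*, in the terminology of Daniilidis et al. (2010). Manselli & Pucci (1991) bounded their length by $e^{O(r\log r)}$ times their diameter. For quadratics, Gupta et al. (2021) proved a length bound given by the square root of the logarithm of the condition number.

Monotonicity bounds our error by a multiple of the length. Combined with the Manselli–Pucci theorem, this gives all-time equivalence only for $p\ge e^{Cr\log r}$. To reach polynomial size, we avoid paying for the length by using the point-deletion argument of Young (1936).

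Our lower bounds draw on three earlier ideas. Durand-Cartagena & Lemenant (2018) realize a given curve as a convex gradient flow by convex extension. We need a version in which one function realizes a family of curves, one for each metric. Our reference curves are helices in the sense of von Neumann & Schoenberg (1941). One of them keeps turning into new directions, as in the infinite-dimensional example of Baillon (1978).

## 3 Scale-time equivalence at all training times

### 3.1 Random subspace model

We use the model of Boopathy & Fiete (2024). Fix $P>p>r$, a nonzero matrix $K\in\mathbb R^{r\times P}$, a vector $\beta_0\in\mathbb R^P$ and a loss $L:\mathbb R^r\to\mathbb R$. Let $R\in\mathbb R^{P\times p}$ have independent standard Gaussian entries. The parameters $\theta_t\in\mathbb R^p$ start at $0$ and follow gradient flow on $L(K(R\theta+\beta_0))$ with learning rate $\eta$. The learned function $\alpha_t$ and the reference trajectory $A_t$ are given by
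$$\alpha_t=K(R\theta_t+\beta_0),\qquad \dot A_t=-\eta KK^T\nabla L(A_t),\quad A_0=K\beta_0 .$$
The reference trajectory does not depend on $p$.

Throughout, $\nabla L$ is $h$-Lipschitz. The original statement phrases this hypothesis in terms of the second derivative, but the Lipschitz gradient is what its proof uses. We measure training progress by
$$T=\eta\,pt\,h\|K\|^2,\qquad N=\log(e+T).$$
If $L$ is also $l$-Lipschitz, the original theorem states that with probability $1-\epsilon$,
$$\|\alpha_t-A_{pt}\|\le \frac lh\,\frac{\sqrt{\|K\|_F^4+\|KK^T\|_F^2}}{\|K\|^2\sqrt{p\epsilon}}\,(e^{T}-1).\tag{1}$$

We compare the error with the distance travelled in training. Let $\bar\beta_t$ be the gradient flow of $L(K\beta)$ in all $P$ parameters, started at $\beta_0$ with learning rate $\eta$, so that $A_t=K\bar\beta_t$. Set
$$D_t=\|\bar\beta_t-\beta_0\|.$$
If $L(K\beta)$ has minimizers, let $D_*$ be their distance from $\beta_0$. For convex $L$, the distance from $\bar\beta_t$ to any minimizer is nonincreasing, so $D_t\le 2D_*$ for all $t$.

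The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

### 3.2 Error bound for convex losses

**Theorem 1.** *Let $0<\epsilon<1$ and suppose that $\delta_\epsilon=\big(\sqrt r+\sqrt{2\log(2/\epsilon)}\big)/\sqrt p$ is at most $1/4$. With probability at least $1-\epsilon$, simultaneously for all convex $L$ with Lipschitz gradient, all $\beta_0$ and all $t\ge0$,*
$$\|\alpha_t-A_{pt}\|\le C\,\|K\|\,D_{pt}\,\min\Big\{\delta_\epsilon\sqrt N,\ \ \sqrt{\delta_\epsilon\, r\log(2N)},\ \ r\sqrt{\delta_\epsilon\log(2r)},\ \ 1\Big\}.$$

The proof is in Appendix A. Fix $\epsilon$, so that $\delta_\epsilon$ has order $\sqrt{r/p}$. The first term keeps the relative error small up to $T=\exp(cp/r)$, whereas (1) stops at $T$ of order $\log p$. The second term depends on time only through $\log\log T$. The third contains neither $t$ nor $h$. When a minimizer exists, it gives
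$$\sup_{t\ge0}\|\alpha_t-A_{pt}\|=O\!\left(\|K\|D_*\Big(\frac{r^5\log^2(2r)}{p}\Big)^{1/4}\right).\tag{2}$$

The idea is that training in a random subspace is gradient flow in a slightly distorted metric. By convexity, the squared error is at most an integral of the error against the velocity of the reference trajectory. Taking absolute values in this integral gives the first term. But the integral is a signed area, and the small turns of a long curve enclose little area. Each length scale contributes $O(\delta_\epsilon r)$, so only the logarithm of the length enters.

## 4 Limits of scale-time equivalence

### 4.1 Convex losses

One might expect the true all-time error to be of order $\sqrt{r/p}$. The next theorem rules this out.

**Theorem 2.** *Let $KK^T=I$, $p\ge Cr$ and $r\ge C\log^3(p/r)$, and write $\delta=\sqrt{r/p}$. Fix $\beta_0$ and $\eta,h,t>0$. In each case below there is a deterministic convex Lipschitz loss, with $h$-Lipschitz gradient and $0<D_*<\infty$, for which the stated inequality holds with probability at least $0.9$.*

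*(a) If $N\ge C\log(p/r)$, then*
$$\|\alpha_t-A_{pt}\|\ge c\,D_*\min\big\{\delta N^{1/2},\ \delta^{3/4}N^{1/8},\ \delta^{1/2}\big\}.$$

*(b) If $p\le r^2/\log r$ and $N\ge C(p/r)^2$, then $\|\alpha_t-A_{pt}\|\ge c\,D_*$.*

The proof is in Appendix B. Since $D_*\ge D_{pt}/2$, these bounds compare directly with Theorem 1.

- For $C\log(p/r)\le N\le(p/r)^{1/3}$, the first term in (a) is the smallest. In this range the worst-case relative error is therefore $\Theta\big(\sqrt{r\log T/p}\big)$.
- For $N\ge p/r$, the last term in (a) is the smallest, and it equals $(r/p)^{1/4}$. Taking $r$ of order $\log^3p$ shows that no all-time bound of the form $\mathrm{poly}(r)\,p^{-a}$ holds with $a>1/4$. The exponent of $p$ in (2) is thus optimal.
- By (b), the size needed for a small constant relative error at all times is at least of order $r^2/\log r$. By (2), it is at most of order $r^5\log^2r$.

In (a), the reference trajectory oscillates at a fixed frequency. The random metric leaks a small part of this oscillation into other coordinates, which the loss makes resonate. In (b), the leaked motion is damped, and the damping pushes one further coordinate steadily in a fixed direction.

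### 4.2 Nonconvex losses

Under the hypotheses of (1), the prefactor can be improved but the exponential cannot.

**Theorem 3.** *Let $L$ be $l$-Lipschitz with $h$-Lipschitz gradient, and let $r_K=\|K\|_F^2/\|K\|^2$. For $e^{-p}\le\epsilon<1$, with probability at least $1-\epsilon$, for all $t$,*
$$\|\alpha_t-A_{pt}\|\le C\,\frac lh\sqrt{\frac{r_K+\log(1/\epsilon)}{p}}\,(e^T-1).$$
*Conversely, if $KK^T=I$, $r\ge C$ and $p\ge Cr$, there is such a loss for which, with probability at least $0.9$, for all $t$,*
$$\max_{t'\le t}\|\alpha_{t'}-A_{pt'}\|\ge c\,\frac lh\min\Big\{1,\sqrt{r/p}\,(e^T-1)\Big\}.$$

The proof is in Appendix C. The prefactor in (1) has order $r_K/\sqrt{p\epsilon}$. The improvement comes from inserting a known covariance estimate into the original Grönwall argument. The example shows that Theorem 1 needs a restriction on negative curvature.

## 5 Discussion

For convex losses, two sufficiently large models with the same value of $pt$ learn nearly the same function, however long they are trained. Any Lipschitz measure of test performance inherits this property. Within the random subspace model, this justifies using a long run of a smaller model to predict a short run of a larger one.

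We have not determined the optimal power of $r$ in the required model size. It lies between $2$ and $5$, up to logarithms. Our bounds also leave a gap in the time dependence for $N>(p/r)^{1/3}$. Finally, the losses in Theorem 2 are built to be difficult, and particular losses may behave much better.

## Appendix A. Proof of Theorem 1

**Reduction to two metrics.** Choose $V\in\mathbb R^{P\times r}$ with orthonormal columns whose span contains the row space of $K$. Set
$$S=KV,\qquad G=V^TR,\qquad W=GG^T/p,\qquad f(x)=L(K\beta_0+Sx).$$
Then $K=SV^T$, $\|S\|=\|K\|$, and $G\in\mathbb R^{r\times p}$ has independent standard Gaussian entries. The gradient of $f$ is $H$-Lipschitz with $H=h\|K\|^2$.

Use the time variable $\tau=\eta pt$, so that $T=H\tau$. The curves $y_\tau=G\theta_t$ and $x_\tau=V^T(\bar\beta_{pt}-\beta_0)$ satisfy
$$x'=-\nabla f(x),\qquad y'=-W\nabla f(y),\qquad x_0=y_0=0.\tag{3}$$
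Moreover, $\alpha_t-A_{pt}=S(y_\tau-x_\tau)$ and $D_{pt}=\|x_\tau\|$.

With probability at least $1-2e^{-u^2/2}$, all singular values of $G$ lie within $\sqrt r+u$ of $\sqrt p$ (Davidson & Szarek, 2001, Theorem II.13). Hence, with probability at least $1-\epsilon$, the spectrum of $W$ lies in $[(1-\delta_\epsilon)^2,(1+\delta_\epsilon)^2]$. On this event, $M=W^{-1}$ and $E=M-I$ satisfy
$$\tfrac12I\preceq M\preceq2I,\qquad\|E\|\le4\delta_\epsilon .$$
The rest of the proof is deterministic. We write $\|v\|_M^2=\langle v,Mv\rangle$.

**Properties of convex gradient flows.**

**Lemma 1.** *Let $x$ be the gradient flow, started at $0$, of a convex function $f$ on $\mathbb R^r$ with $H$-Lipschitz gradient. Fix $\tau>0$ and let $D=\|x_\tau\|$. Then:*

*(a) $\|\nabla f(x_\tau)\|\le D/\tau$.*

*(b) The length of $x$ on $[0,\tau]$ is at most $CD\min\{\sqrt{\log(e+H\tau)},\,e^{Cr\log(2r)}\}$.*

*(c) For any $0\le t_0\le\dots\le t_n\le\tau$, we have $\sum_{k=1}^n\|x_{t_k}-x_{t_{k-1}}\|\le5D\sqrt{rn}$.*

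*Proof.* For $s\le u$, convexity gives
$$\frac{d}{ds}\tfrac12\|x_s-x_u\|^2\le f(x_u)-f(x_s)=-\int_s^u\|x'\|^2 .$$
So $x$ is self-contracted, meaning that $s\mapsto\|x_s-x_u\|$ is nonincreasing on $[0,u]$ for every $u$. In particular, its diameter on $[0,\tau]$ is at most $2D$. Integrating with $u=\tau$ gives
$$\int_0^\tau s\|x_s'\|^2\,ds\le D^2/2.\tag{4}$$

(a) The distance between two solutions of the flow is nonincreasing. Applied to $x$ and its time shifts, this shows that $\|x_s'\|$ is nonincreasing. Now (a) follows from (4).

(b) Let $s_0=\min\{\tau,1/H\}$. Since $\|x''\|\le H\|x'\|$ almost everywhere, we have $\|x_s'\|\ge\|x_0'\|/e$ on $[0,s_0]$. By (4), the length on $[0,s_0]$ is at most $s_0\|x_0'\|\le eD$. By (4) and Cauchy–Schwarz, the length on $[s_0,\tau]$ is at most $D\sqrt{\log(\tau/s_0)}$. This proves the first bound.

For the second, we use the theorem of Manselli & Pucci (1991); see also Theorem 4.10 of Longinetti et al. (2013) and the remark following its proof. For $r\ge2$, a rectifiable self-contracted curve in $\mathbb R^r$ has length at most $(r-1)r^{r/2}\,|\mathbb S^{r-1}|/|\mathbb S^{r-2}|$ times the mean width of its convex hull. The mean width is at most the diameter. For $r=1$, the flow is monotone and has length $D$.

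(c) Put $v_k=x_{t_k}-x_{t_{k-1}}$ and $d_{j,k}=\|x_{t_j}-x_{t_k}\|^2$. For $j<k$,
$$2\langle v_j,v_k\rangle=(d_{j-1,k}-d_{j,k})-(d_{j-1,k-1}-d_{j,k-1}).$$
Both brackets are nonnegative by self-contractedness. Summed over $j<k$, each telescopes to at most $4D^2$. Hence $\sum_{j<k}|\langle v_j,v_k\rangle|\le4D^2$, and so $\|\sum_k\pm v_k\|^2\le12nD^2$ for every choice of signs.

It follows that $\sum_k|\langle\omega,v_k\rangle|\le D\sqrt{12n}\,\|\omega\|$ for every $\omega\in\mathbb R^r$. Averaging over a standard Gaussian $\omega$ gives $\sqrt{2/\pi}\sum_k\|v_k\|\le D\sqrt{12nr}$. ∎

**A crude bound.** Fix $\tau>0$, and let $z=y-x$ and $D=\|x_\tau\|$. We have $My'=-\nabla f(y)$, and $f(y_s)$ is nonincreasing. For $s\le\tau$, convexity therefore gives
$$\frac{d}{ds}\tfrac12\|y_s-x_\tau\|_M^2\le f(x_\tau)-f(y_s)\le f(x_\tau)-f(y_\tau)\le\|\nabla f(x_\tau)\|\,\|z_\tau\|.$$
Integrating and using Lemma 1(a), we get $\frac14\|z_\tau\|^2\le D^2+D\|z_\tau\|$. Hence
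$$\|z_\tau\|\le5D.\tag{5}$$

The curve $M^{1/2}y$ is the Euclidean gradient flow of the convex function $f(M^{-1/2}\,\cdot)$, whose gradient is $2H$-Lipschitz. By (5), its endpoint has norm at most $CD$. We can thus apply Lemma 1 to both flows. With
$$\ell=\min\{\sqrt N,\ e^{Cr\log(2r)}\}\ge1,$$
the curves $x$ and $z$ have length at most $CD\ell$ on $[0,\tau]$. Their increments over any partition into $n$ intervals satisfy
$$\sum_k\|\Delta_kx\|+\sum_k\|\Delta_kz\|\le CD\sqrt{rn}.\tag{6}$$

**The energy inequality.** From (3), $Mz'=-(\nabla f(y)-\nabla f(x))-Ex'$. Since $\nabla f$ is monotone, for every $u\le\tau$,
$$\tfrac14\|z_u\|^2\le\tfrac12\|z_u\|_M^2\le-\int_0^u\langle z,Ex'\rangle\,ds.\tag{7}$$
Choosing $u$ to maximize $\|z_u\|$ gives
$$\|z_\tau\|\le C\delta_\epsilon D\ell\le C\delta_\epsilon D\sqrt N.\tag{8}$$

**Cancellation in the integral.** For a partition $0=t_0\le\dots\le t_n=\tau$, define the Riemann sum
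$$\mathcal I=\sum_{k=1}^n\langle z_{t_{k-1}},E\,\Delta_kx\rangle .$$
Deleting an interior point $t_k$ changes $\mathcal I$ by $-\langle\Delta_kz,E\,\Delta_{k+1}x\rangle$. By (6) and Cauchy–Schwarz,
$$\sum_{k=1}^{n-1}\big(\|\Delta_kz\|\,\|\Delta_{k+1}x\|\big)^{1/2}\le CD\sqrt{rn}.$$
So if $n\ge2$, some deletion changes $\mathcal I$ by at most $C\delta_\epsilon rD^2/n$.

Since (6) holds for every partition, we can repeat this until one interval remains. The sum is then $0$, because $z_0=0$. Hence every partition into $n$ intervals satisfies
$$|\mathcal I|\le C\delta_\epsilon rD^2\log n.$$

Now take $n=\lceil\ell^2\rceil$, and choose the partition so that $z$ has length at most $CD\ell/n$ on each interval. Then $\mathcal I$ differs from $\int_0^\tau\langle z,Ex'\rangle\,ds$ by at most $\|E\|(CD\ell/n)(CD\ell)\le C\delta_\epsilon D^2$. By (7),
$$\|z_\tau\|^2\le C\delta_\epsilon rD^2\log(2\ell)\le C\delta_\epsilon rD^2\min\{\log(2N),\ r\log(2r)\}.\tag{9}$$

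**Conclusion.** Combining (5), (8) and (9) with $\|\alpha_t-A_{pt}\|\le\|K\|\|z_\tau\|$ proves the theorem. ∎

## Appendix B. Proof of Theorem 2

Take $V=K^T$ in Appendix A, so that $S=I$ and $N=\log(e+h\tau)$. It suffices to construct $f$ in (3) and set $L(\alpha)=f(\alpha-K\beta_0)$. Then $D_*$ is the distance from $0$ to the minimizers of $f$. It is positive whenever the two flows differ. By the hypotheses, we may assume that $\delta$ is small and that $r$ and $N$ are large.

**Properties of $W$.** By the singular value bound with $u=\sqrt r$, except with probability $2e^{-r/2}$,
$$\|W-I\|\le5\delta,\qquad\|E\|\le8\delta,\qquad\|E+(W-I)\|=\|E(W-I)\|\le40\delta^2,\tag{10}$$
where $E=W^{-1}-I$.

Let $G_0,G_1$ be disjoint blocks of rows of $G$, where $G_1$ has at least $r/5$ rows, and let $q$ be a fixed vector. Given $G_0$, the vector $G_1G_0^Tq/p$ is centered Gaussian with covariance $p^{-2}\|G_0^Tq\|^2I$. Two chi-square tail bounds give
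$$\Pr\big(\|G_1G_0^Tq/p\|<\delta\|q\|/10\big)\le2e^{-cr}.\tag{11}$$

**Two helices.** Consider a finite sum $F(u)=\sum_j\mu_j\sin(\omega_ju)/\omega_j$ with $\mu_j\ge0$, $\sum_j\mu_j=1$ and $0<\omega_j\le2$. Its *helix* is the curve
$$\gamma(s)=\Big(\frac{\sqrt{\mu_j}}{\omega_j}\sin\omega_js,\ \ \frac{\sqrt{\mu_j}}{\omega_j}(1-\cos\omega_js)\Big)_j .$$
It satisfies $\gamma(0)=0$, $\|\gamma'\|=1$ and $\|\gamma''\|\le2$. Since $\langle\gamma'(s),\gamma'(s+u)\rangle=F'(u)$, we have
$$\langle\gamma'(s),\gamma(s+u)-\gamma(s)\rangle=F(u),\qquad\|\gamma(s+u)-\gamma(s)\|^2=2\int_0^uF.\tag{12}$$

**Lemma 2.** *For every real $m\ge2$ there are:*

*(a) a helix in dimension at most $C\log^3m$ such that $F\ge c$ on $[0.01,m]$, $\operatorname{diam}\gamma([0,m])\le C\sqrt m$ and $\big\|\int_0^m\cos s\;\gamma'(s)\,ds\big\|\ge m/10$;*

*(b) a helix in dimension at most $Cm$ such that $F\ge c/m$ on $[0.01,m]$ and $\operatorname{diam}\gamma([0,m])\le C$.*

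*Proof.* (a) Let $\rho=\log(10m)$. Draw $\omega_1,\dots,\omega_J$ independently from the density $1/(\rho\omega)$ on $[1/(10m),1]$, and put $\hat F(u)=\frac\rho J\sum_j\sin\omega_ju$. On $[0,m]$, its mean is within $0.1$ of the sine integral $\operatorname{Si}(u)=\int_0^1\omega^{-1}\sin(\omega u)\,d\omega$.

The function $\hat F-\mathbb E\hat F$ is $2\rho$-Lipschitz. By Hoeffding's inequality, its absolute value at a given point exceeds $0.05$ with probability at most $2e^{-cJ/\rho^2}$. Take $J=\lceil C\rho^3\rceil$ and a union bound over a grid of spacing $1/(40\rho)$. This shows that some choice of frequencies has $|\hat F-\operatorname{Si}|\le0.2$ on $[0,m]$. Fix such a choice.

Let $F_0(u)=\hat F(u)+\frac14\sin u$. Since $0.9\le\operatorname{Si}\le1.9$ on $[1,\infty)$, we have $0.45\le F_0\le2.35$ on $[1,m]$. All frequencies are at most $1$, so $\frac56uF_0'(0)\le F_0(u)\le uF_0'(0)$ on $[0,1]$. In particular $0.45\le F_0'(0)\le3$.

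Take $F=F_0/F_0'(0)$. Then $0\le F\le6$ on $[0,m]$ and $F\ge c$ on $[0.01,m]$, and (12) bounds the diameter. The added frequency $1$ has weight at least $1/12$. So one coordinate of the integral in (a) is at least $12^{-1/2}\int_0^m\cos^2s\,ds\ge m/10$.

(b) Now let $J=\lceil m\rceil$ and
$$\Phi(x)=\Big(\frac{\sin(Jx/2)}{J\sin(x/2)}\Big)^4=\sum_{|j|\le2J-2}c_je^{ijx}.$$
The sequence $c_j$ is the convolution of a symmetric triangular sequence with itself, so it is even and nonincreasing in $|j|$. Thus
$$F_1(u)=J\sin(u/J)\,\Phi(u/J)=J\sum_{j=1}^{2J-1}(c_{j-1}-c_{j+1})\sin(ju/J)$$
has nonnegative coefficients, frequencies below $2$, and $F_1'(0)=1$. On $[0,m]$ we have $0\le F_1(u)\le u\min\{1,(\pi/u)^4\}$, so $\int_0^mF_1\le C$. If $F_2$ denotes the function from part (a), then $F=(mF_1+F_2)/(m+1)$ has the required properties. ∎

**From a helix to a convex loss.** We first prescribe a trajectory for each metric near the identity. We then find one convex function that generates all of them. The construction uses the following data.

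- A helix $\gamma$ in the first summand of $\mathbb R^r=\mathbb R^k\oplus\mathbb R^{r-k}$.
- Linear maps $Q_s$ from $\mathbb R^d$ into the second summand, smooth in $s$, with $Q^TQ=I$, $Q^TQ'=0$ and $\|Q'\|,\|Q''\|\le1$.
- A compact convex neighborhood $\Omega$ of $0$ in $\mathbb R^d$, contained in the ball of radius $0.01$.
- A smooth function $\chi$, convex on $\Omega$, with $\chi(0)=0$, $\nabla\chi(0)=0$ and $\|\nabla\chi\|\le0.01$ on $\Omega$. Thus $0\le\chi\le10^{-4}$ on $\Omega$.

Primes now denote derivatives in $s$. Put $\Gamma(s,w)=\gamma(s)+Q_sw$. For any symmetric $E$ with $\|E\|\le0.01$, define $w(s)$ and $Y(s)=\Gamma(s,w(s))$ by $w(0)=0$ and
$$w'=-\nu\nabla\chi(w)-Q^TEY',\qquad\nu=1+\|Q'w\|^2+\langle EY',\gamma'+Q'w\rangle.\tag{13}$$
Here $Y'=\gamma'+Q'w+Qw'$ is a sum of three orthogonal vectors.

For $w\in\Omega$, the right side of the equation for $w'$ is affine in $w'$. Its linear part has norm at most $0.02$, and its constant part has norm at most $0.021$. So (13) is a smooth ordinary differential equation, and $\|w'\|\le0.03$ while $w\in\Omega$. Setting $g=(I+E)Y'/\nu$, we obtain
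$$\tfrac12\le\nu\le2,\qquad\|Y'\|,\|g\|\le2,\qquad\langle g,\gamma'+Q'w\rangle=1,\qquad Q^Tg=-\nabla\chi(w).\tag{14}$$
For $E=0$ the solution is $w\equiv0$.

We will compare a point $(s,w)=(s,w(s))$ of a solution with an arbitrary point $(\tilde s,\tilde w)\in[0,m]\times\Omega$. Write
$$u=\tilde s-s,\qquad\Delta w=\tilde w-w,\qquad\Delta\chi=\chi(\tilde w)-\chi(w),\qquad\Delta\Gamma=\Gamma(\tilde s,\tilde w)-Y(s),$$
$$B=\Delta\chi-\langle\nabla\chi(w),\Delta w\rangle\ge0,\qquad\xi=\langle g(s),Q_s'\Delta w\rangle .$$

**Lemma 3.** *Let $m\ge2$, $\Lambda\ge10^4$ and $N\ge2\Lambda m+\log(p/r)$. Let $\mathcal E$ be a set of symmetric matrices of norm at most $0.01$, with $0\in\mathcal E$. Suppose that for every $E\in\mathcal E$, the solution of (13) stays in $\Omega$ on $[0,m]$, and that for all $s,\tilde s\in[0,m]$ and $\tilde w\in\Omega$:*

*(i) $8(\Delta\chi)^2+|\xi\,\Delta\chi|\le B/2$;*

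*(ii) $\xi^2\le\Lambda B/3$;*

*(iii) $\langle g,\Delta\Gamma\rangle\ge1/\Lambda$ whenever $u\ge0.01$.*

*Then there is a convex Lipschitz function $f$, with $h$-Lipschitz gradient and minimized at $\gamma(m)$, with the following property. Whenever $E=W^{-1}-I$ belongs to $\mathcal E$, the flows (3) satisfy*
$$\|y_\tau-x_\tau\|\ge\min_{m-1\le s\le m}\|w(s)\|-2\delta .$$

*Proof. Step 1: a supporting inequality.* Let $\psi(s,w)=s-\chi(w)$, and let $v=u-\Delta\chi$ be its increment. We claim that
$$\langle g,\Delta\Gamma\rangle\ge(1-e^{-\Lambda v})/\Lambda.\tag{15}$$
If $u\ge0.01$, this follows from (iii).

If $u\le-0.01$, then $\|\Delta\Gamma\|\le|u|+0.02\le3|u|$, so the left side is at least $-6|u|$. Also $v\le u/2<0$, so the right side is at most $-\Lambda v^2/2\le-\Lambda u^2/8\le-12|u|$.

If $|u|\le0.01$, Taylor's formula shows that $\Delta\Gamma$ is within $2u^2$ of $u(\gamma'+Q'\tilde w)+Q\Delta w$. By (14), the identity $u=v+\Delta\chi$, and (i),
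$$\langle g,\Delta\Gamma\rangle\ge v+B+u\xi-4u^2\ge v-\big(|v\xi|+8v^2-B/2\big).$$
Since $|\xi|\le0.04$ and $|v|\le0.011$, the bracket is at most $|v|/3$. By (ii),
$$|v\xi|\le\frac{\Lambda v^2}6+\frac{3\xi^2}{2\Lambda}\le\frac{\Lambda v^2}6+\frac B2,$$
so the bracket is also at most $\Lambda v^2/3$. Now (15) follows from the inequality $e^{-a}-1+a\ge\frac13\min\{a^2,|a|\}$, valid for all real $a$, applied with $a=\Lambda v$.

*Step 2: convex extension.* Let $f_0$ be the supremum of the constant $e^{-\Lambda m}/\Lambda$ and the affine functions
$$x\mapsto e^{-\Lambda\psi(s,w(s))}\big(1/\Lambda-\langle g(s),x-Y(s)\rangle\big),\qquad E\in\mathcal E,\ s\in[0,m].$$
Along each solution, $\psi$ increases from $0$, so these functions are $2$-Lipschitz. By (15), they are at most $e^{-\Lambda\psi(\tilde s,\tilde w)}/\Lambda$ at $\Gamma(\tilde s,\tilde w)$. The same holds for the constant, since $\psi\le m$.

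Therefore $f_0$ is finite, convex and $2$-Lipschitz, and it attains its minimum at $\Gamma(m,0)=\gamma(m)$. Each affine function touches $f_0$ at its own point $Y(s)$. Hence $-e^{-\Lambda\psi}g\in\partial f_0(Y)$.

Reparametrize $Y$ by the time $\vartheta(s)=\int_0^s\nu e^{\Lambda\psi}$. Then
$$(I+E)\,\frac{dY}{d\vartheta}=e^{-\Lambda\psi}g\in-\partial f_0(Y).$$
Let $\tau_0=e^{\Lambda(m-1)}$. Since $s-10^{-4}\le\psi\le s$, we have $\vartheta(m-1)\le2\tau_0/\Lambda$ and $\vartheta(m)\ge\frac14e^{0.4\Lambda}\tau_0$. So for every $E\in\mathcal E$, time $\tau_0$ is reached at some $s\in[m-1,m]$.

*Step 3: smoothing.* Let $f_\lambda$ be the Moreau envelope of $f_0$ with parameter $\lambda=\delta^2/(8\tau_0)$. It is convex and $2$-Lipschitz, and it has the same minimizers as $f_0$. Its gradient is $1/\lambda$-Lipschitz, and $f_0-2\lambda\le f_\lambda\le f_0$.

Let $M=I+E$, and let $\hat y$ solve $M\,d\hat y/d\vartheta=-\nabla f_\lambda(\hat y)$ from $0$. Then
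$$\frac d{d\vartheta}\tfrac12\|\hat y-Y\|_M^2\le f_\lambda(Y)-f_\lambda(\hat y)+f_0(\hat y)-f_0(Y)\le2\lambda .$$
So $\|\hat y-Y\|\le\delta$ at time $\tau_0$.

Finally, set $f=(\tau_0/\tau)f_\lambda$. Its flows at time $\tau$ are those of $f_\lambda$ at time $\tau_0$. Its gradient has Lipschitz constant at most $8\tau_0^2/(\delta^2\tau)$, which is at most $h$ by the assumption on $N$. The component of $Y(s)$ in $\mathbb R^{r-k}$ has norm $\|w(s)\|$, and it vanishes identically when $E=0$. Comparing these components gives the conclusion. ∎

**Part (a): resonance.** Set
$$m=c\min\{N,\ (N/\delta^2)^{1/4},\ 1/\delta\}$$
with $c$ small. Then $\delta m$ is small. Taking the constant $C$ in the theorem large ensures that $m\ge10^4$.

Use the helix of Lemma 2(a). Its dimension satisfies $k\le r/2$, because $m\le p/r$. Let $d=\lfloor r/4\rfloor$, and let $Q_sw=(\cos s\;w,\ \sin s\;w)$, placed in $2d$ of the last $r-k$ coordinates. Set
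$$\sigma=20\delta m,\qquad\kappa=10^{-4}/m,\qquad\Omega=\{\|w\|\le\sigma\},\qquad\chi(w)=\tfrac\kappa2\|w\|^2 .$$
Let $\mathcal E$ consist of all symmetric $E$ with $\|E\|\le8\delta$.

We check the hypotheses of Lemma 3. By (13), $\|w\|$ grows at rate at most $\|EY'\|\le16\delta$, so $w$ stays inside $\Omega$. Also $\|w'\|\le2\kappa\sigma+16\delta\le20\delta\le\sigma$. It follows that $\|\nu g-\gamma'\|\le3\sigma$. Since $\gamma'$ is orthogonal to the range of $Q'$,
$$|\xi|\le6\sigma\|\Delta w\|,\qquad|\Delta\chi|\le\kappa\sigma\|\Delta w\|,\qquad B=\tfrac\kappa2\|\Delta w\|^2 .$$
So (i) holds because $\sigma$ is small, and (ii) holds if $\Lambda\ge216\sigma^2/\kappa$.

For (iii), the component of $\Delta\Gamma$ in $\mathbb R^{r-k}$ has norm at most $2\sigma$, and $\|\Delta\Gamma\|\le C\sqrt m$. By (12),
$$\nu\langle g,\Delta\Gamma\rangle=\langle Y'+EY',\Delta\Gamma\rangle\ge F(u)-4\sigma^2-C\delta\sqrt m.$$
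For $u\ge0.01$, this is at least a positive absolute constant, because $\delta m$ is small. Thus (i)–(iii) hold with $\Lambda=C(1+\delta^2m^3)$. Our choice of $m$ gives $2\Lambda m\le N/2$, and $\log(p/r)\le N/2$ by hypothesis. So Lemma 3 applies.

It remains to show that $w$ is large for the random matrix $E=W^{-1}-I$. Assume (10), so that $E\in\mathcal E$. Let $G_0$ be the first $k$ rows of $G$, and let $G_1,G_2$ be the two blocks of $d$ rows used by $Q$. Define
$$Z=\int_0^mQ_s^TW\gamma'(s)\,ds=\frac{G_1G_0^Tq_1+G_2G_0^Tq_2}{p},$$
where $q_1=\int_0^m\cos s\;\gamma'\,ds$ and $q_2=\int_0^m\sin s\;\gamma'\,ds$. Given $G_0$, the vector $Z$ is an isotropic centered Gaussian whose variance is at least that of its first term. By (11) and Lemma 2(a), $\|Z\|\ge\delta m/100$ except with probability $2e^{-cr}$.

Integrating (13), and using (10) and $Q^T\gamma'=0$, we get
$$\|w(m)-Z\|\le m\,(2\kappa\sigma+16\delta\sigma+40\delta^2)=\delta m\,(0.004+16\sigma+40\delta)\le\delta m/200 .$$
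Since $\|w'\|\le20\delta$, Lemma 3 gives
$$\|y_\tau-x_\tau\|\ge\delta m/200-22\delta\ge\delta m/400$$
with probability at least $0.9$. Finally, $D_*\le\|\gamma(m)\|\le C\sqrt m$. The error is therefore at least $cD_*\delta\sqrt m$, which is the bound in (a). ∎

**Part (b): accumulation.** Let $m=a/\delta^2$, where $a$ is a small absolute constant. The constants $c,C$ below do not depend on $a$. We choose $a$ first and then take $\delta$ small in terms of $a$, so that $m$ is large.

Use the helix of Lemma 2(b). Its dimension satisfies $k\le Cap/r\le r/2$. Let $Q$ be the constant inclusion of $\mathbb R^{r-k}$, and write $w=(b,\zeta)\in\mathbb R\times\mathbb R^{r-k-1}$. Subscripts $b$ and $\zeta$ denote the corresponding components of a vector. Set
$$\kappa=2\cdot10^4\delta^2,\qquad\Omega=\{|b|\le0.005,\ \|\zeta\|\le50\delta\},\qquad\chi=\tfrac12(1-b)\|\zeta\|^2+\tfrac\kappa2b^2 .$$
Let $\mathcal E$ consist of the symmetric $E$ with $\|E\|\le8\delta$ and
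$$|\langle E\gamma'(s),\gamma(\tilde s)-\gamma(s)\rangle|\le C_1\delta^2\quad\text{for all }s,\tilde s\in[0,m],\tag{16}$$
where $C_1$ is a large absolute constant.

*The good event.* We claim that with probability at least $0.9$, the matrix $E=W^{-1}-I$ lies in $\mathcal E$ and $\phi(s)=(E\gamma'(s))_\zeta$ satisfies
$$\|\phi(s)\|\ge\delta/20\quad\text{for all }s\in[0,m].\tag{17}$$
Take a grid in $[0,m]$ of spacing $\delta$. It has at most $r^2$ points. For fixed unit vectors $q,\tilde q$, the quantity $\langle q,(W-I)\tilde q\rangle$ is an average of $p$ independent centered subexponential variables. Since $p\delta^4=r^2/p\ge\log r$, Bernstein's inequality bounds it in absolute value by $C\delta^2$, except with probability $r^{-10}$.

A union bound now gives (16) on the grid, with $W-I$ in place of $E$. By (11), we also have $\|((W-I)\gamma')_\zeta\|\ge\delta/10$ on the grid, except with probability $2r^2e^{-cr}$. On the event (10), moving off the grid and replacing $W-I$ by $-E$ each change these quantities by at most $C\delta^2$. This proves the claim.

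*The hypotheses of Lemma 3.* On $\Omega$, the Hessian of $\chi$ in a direction $(\hat b,\hat\zeta)$ is
$$(1-b)\|\hat\zeta\|^2-2\hat b\langle\zeta,\hat\zeta\rangle+\kappa\hat b^2\ge\tfrac12\big(\|\hat\zeta\|^2+\kappa\hat b^2\big).$$
So $\chi$ is convex on $\Omega$, and $B\ge\frac14(\|\Delta\zeta\|^2+\kappa(\Delta b)^2)$. On $\Omega$ we also have $\|\partial_\zeta\chi\|\le\sqrt\kappa$, $|\partial_b\chi|\le\kappa$ and $\chi\le C\delta^2$. Hence $(\Delta\chi)^2\le8\kappa B$. Since $\xi=0$ and $\kappa$ is small, (i) and (ii) hold.

For $E\in\mathcal E$, equation (13) gives
$$\zeta'=-\nu(1-b)\zeta-(EY')_\zeta,\qquad b(s)=\int_0^s\nu\big(\tfrac12\|\zeta\|^2-\kappa b\big)-(EY(s))_b.\tag{18}$$
While $w\in\Omega$, the first equation gives $\frac d{ds}\|\zeta\|\le-0.4\|\zeta\|+16\delta$, so $\|\zeta\|\le40\delta$. Since $\|Y\|\le C$, the second gives $\max|b|\le Ca+Ca\max|b|+C\delta$. Hence $|b|\le Ca$. So $w$ stays inside $\Omega$ on $[0,m]$, and $\|w'\|\le C\delta$.

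For (iii), let $\Delta\gamma=\gamma(\tilde s)-\gamma(s)$, and note that $\langle\nabla\chi(w),\Delta w\rangle\le\chi(\tilde w)\le C\delta^2$. By (12), (14) and (16), for $u\ge0.01$,
$$\begin{aligned}\nu\langle g,\Delta\Gamma\rangle&=F(u)+\langle E\gamma',\Delta\gamma\rangle+\langle EQw',\Delta\gamma\rangle-\nu\langle\nabla\chi(w),\Delta w\rangle\\&\ge\frac cm-C\delta^2=\frac{c-Ca}m .\end{aligned}$$
Thus (iii) holds with $\Lambda=Cm$. Since $N\ge C(p/r)^2$, Lemma 3 applies.

*Growth of $b$.* Work on the good event. By (18), $\phi=-\zeta'-\nu(1-b)\zeta-(EQw')_\zeta$. Take the inner product with $\phi$ and integrate the first term by parts. Using $\|\phi\|,\|\phi'\|\le16\delta$ and (17), we obtain
$$\frac{\delta^2s}{400}\le\int_0^s\|\phi\|^2\le C\delta^2+C\delta\int_0^s\|\zeta\|+C\delta^3s .$$
For $s\in[m-1,m]$, this gives $\int_0^s\|\zeta\|\ge c\delta s$. By Cauchy–Schwarz, $\int_0^s\|\zeta\|^2\ge c\delta^2s\ge ca$. The second equation in (18) now yields
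$$b(s)\ge ca-Ca^2-C\delta\ge ca/2 .$$
By Lemma 3, $\|y_\tau-x_\tau\|\ge ca/2-2\delta\ge ca/4$. Since $D_*\le\|\gamma(m)\|\le C$, this proves (b). ∎

## Appendix C. Proof of Theorem 3

**Upper bound.** The reduction (3) does not use convexity. Let $\Sigma=KK^T$ and $\hat\Sigma=SWS^T$, which is the sample covariance of $p$ independent $\mathcal N(0,\Sigma)$ vectors. In the time variable $\tau$, the error $\Delta=\alpha_t-A_{pt}$ satisfies
$$\Delta'=-\Sigma\big(\nabla L(\alpha_t)-\nabla L(A_{pt})\big)-(\hat\Sigma-\Sigma)\nabla L(\alpha_t).$$
As in Boopathy & Fiete (2024), Grönwall's inequality gives
$$\|\Delta\|\le\frac lh\,\frac{\|\hat\Sigma-\Sigma\|}{\|\Sigma\|}\,(e^T-1).$$
Koltchinskii & Lounici (2017) prove that for $u\ge1$, with probability at least $1-e^{-u}$,
$$\|\hat\Sigma-\Sigma\|\le C\|\Sigma\|\Big(\sqrt{\frac{r_K+u}p}+\frac{r_K+u}p\Big),$$
where $r_K=\operatorname{tr}\Sigma/\|\Sigma\|$. Take $u=\max\{1,\log(1/\epsilon)\}$. Since $r_K\ge1$ and $r_K+u\le2p$, the stated bound follows.

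**Lower bound.** Take $S=I$, and rescale space and time so that $l=h=1$ and $T=\tau$. Write $x=(x_1,x_\perp)\in\mathbb R\times\mathbb R^{r-1}$ and $\delta=\sqrt{r/p}$. Let $\varphi(s)=s^2/2$ for $s\le1/2$, and $\varphi(s)=s/2-1/8$ otherwise. The function
$$f(x)=-x_1/2-\varphi(\|x_\perp\|)$$
is $1$-Lipschitz with $1$-Lipschitz gradient. Its reference flow has $x_\perp\equiv0$.

Until $\|y_\perp\|$ reaches $1/2$, we have $y_\perp'=\frac12W_{\perp1}+W_{\perp\perp}y_\perp$, so
$$y_\perp(\tau)=\tfrac12\Big(\int_0^\tau e^{sW_{\perp\perp}}\,ds\Big)W_{\perp1}.$$
By (10) and (11), with probability at least $0.9$ we have $W_{\perp\perp}\succeq(1-5\delta)I$ and $\|W_{\perp1}\|\ge\delta/10$. So for $\tau\le\log(1+1/\delta)$, either $\|y_\perp\|$ has already reached $1/2$, or $\|y_\perp(\tau)\|\ge c\delta(e^\tau-1)$. At $\tau=\log(1+1/\delta)$ the latter bound equals $c$, so the bound on the maximum also holds at all later times. ∎
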